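# Sharp conditions on variable step sizes for the nonlinear semi-forward-reflected-backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the step sizes $\gamma_k$ of the nonlinear semi-forward-reflected-backward algorithm with momentum may vary. A pointwise bound is not enough: every nonconstant periodic sequence, however small its terms, produces unbounded iterates on some strongly monotone linear problem in the plane. We find sharp additional conditions. For general kernels, increments in $\ell^q$ guarantee weak convergence if and only if $q\le2$. For the standard resolvent and $q\le p$, the conditions $(\gamma_k-\gamma)\in\ell^p$ and $(\gamma_{k+1}-\gamma_k)\in\ell^q$ guarantee weak convergence if and only if $1/p+1/q\ge1/2$. A given sequence yields $R$-linear convergence on all strongly monotone problems if and only if its increments tend to zero in quadratic mean. When the set-valued operator is a subdifferential, small increments suffice.

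**Keywords:** Monotone inclusion; Semi-forward-reflected-backward splitting; Variable step size; Momentum; Parametric resonance.

**AMS Subject Classification:** 47H05, 65K15, 90C25

## 1 Introduction

Reflected splitting methods save an operator evaluation by reusing the previous one. When the step size changes, the reused value no longer cancels exactly in the convergence proof. We study the effect of this mismatch on the following problem.

**Problem.** On a real Hilbert space $\mathcal H$, let $A$ be maximally monotone, $B$ monotone and $\mu$-Lipschitz, and $C$ $\beta^{-1}$-cocoercive. Assuming that a solution exists, find $x$ with
$$0\in Ax+Bx+Cx.\tag{1}$$

Malitsky and Tam [2] proved that the semi-forward-reflected-backward splitting (SFRBS) algorithm
$$x_{k+1}=J_{\gamma A}\big(x_k-\gamma(2Bx_k-Bx_{k-1}+Cx_k)\big)\tag{2}$$
converges weakly for $\gamma<2/(4\mu+\beta)$. For $C=0$, Shehu [3] showed that the bound $1/(2\mu)$ is sharp. For variable steps and $C=0$, the scheme in [2] is
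$$x_{k+1}=J_{\gamma_kA}\big(x_k-\gamma_kBx_k-\gamma_{k-1}(Bx_k-Bx_{k-1})\big),\tag{3}$$
and it needs no restriction on the variation of $\gamma_k$. The other natural extension of (2) keeps the reflection coefficient fixed:
$$x_{k+1}=J_{\gamma_kA}\big(x_k-\gamma_k(2Bx_k-Bx_{k-1}+Cx_k)\big).\tag{4}$$
For affine $B$, (4) is also the variable-step form of the methods of Malitsky [4] and Cevher and Vũ [5], which evaluate $B(2x_k-x_{k-1})$. With $C=0$, these methods are known to converge for nondecreasing steps [6, Theorem 3.5(i)] and, on variational inequalities, for small steps of bounded variation [7, Theorem 6.1].

Qin, Gibali, Zhang and Tang [1] combined (4) with the nonlinear kernels and momentum correction of Morin, Banert and Giselsson [8]. The result is Algorithm 3.1 below. Theorems 3.1 and 3.2 of [1] assert its weak convergence, and its linear convergence under strong monotonicity, provided that
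$$1-L_{k-1}-L_k-(\gamma_k+\gamma_{k+1})\mu-\frac{\gamma_k\beta}2\ge\epsilon>0\qquad(k\ge1).\tag{5}$$
Here $L_k$ is a Lipschitz constant associated with the $k$th kernel. These assertions hold for constant steps. For variable steps the proof omits a term (Remark 3.1), and both assertions fail (Example 4.1 and Theorem 4.1). This raises the question of *which step-size sequences the algorithm tolerates*.

Write $\delta_k=\gamma_{k+1}-\gamma_k$. Under (5) and $\inf_k\gamma_k>0$, our results are as follows.

1. **General kernels.** The condition $(\delta_k)\in\ell^q$ guarantees weak convergence if and only if $q\le2$ (Theorems 3.1 and 4.2).
2. **The standard resolvent.** Let $1\le q\le p\le\infty$. The conditions $(\gamma_k-\gamma)\in\ell^p$ and $(\delta_k)\in\ell^q$ guarantee weak convergence if and only if
$$\frac1p+\frac1q\ge\frac12$$
(Theorems 3.3 and 4.3). This is the main result. In particular, $\ell^4$ perturbations of a constant step are harmless, and the exponent $4$ is optimal.
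3. **Strong monotonicity.** A given sequence yields $R$-linear convergence on all strongly monotone problems if and only if $n^{-1}\sum_{k<n}\delta_k^2\to0$ (Theorems 3.2 and 4.1).
4. **Subdifferentials.** If $A=\partial f$, it suffices that $\limsup|\delta_k|$ lie below a positive constant (Theorem 3.1). Some such bound is needed even for $A=0$ (Example 4.1).

The positive results hold for nonlinear operators throughout the range (5), and all counterexamples are linear. For affine $B$, the results also apply to the methods in [4, 5], where they replace the monotonicity and bounded-variation hypotheses of [6, 7].

Section 2 collects the tools. Section 3 proves convergence, Section 4 proves sharpness, and Section 5 concludes.

## 2 Preliminaries

Let $S$ be a bounded, self-adjoint, strongly monotone linear operator, and put $\|x\|_S^2=\langle Sx,x\rangle$. We write $J_A=(\mathrm{Id}+A)^{-1}$. The letter $K$ denotes positive constants that do not depend on the iteration index and may change between occurrences.

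**Definition 2.1.** With respect to $S$, an operator $T$ is *$L$-Lipschitz* if $\|Tx-Ty\|_{S^{-1}}\le L\|x-y\|_S$ for all $x,y$. It is *$\beta^{-1}$-cocoercive* if $\langle Tx-Ty,x-y\rangle\ge\beta^{-1}\|Tx-Ty\|_{S^{-1}}^2$ for all $x,y$.

**Lemma 2.1** ([9]).

(i) The sum of a maximally monotone operator and an everywhere defined continuous monotone operator is maximally monotone. The graph of a maximally monotone operator is sequentially closed in the weak–strong topology.

(ii) If $Z\ne\emptyset$, $\|x_k-x\|$ converges for each $x\in Z$, and all weak sequential cluster points of $(x_k)$ lie in $Z$, then $(x_k)$ converges weakly to a point of $Z$.

(iii) Suppose nonnegative sequences satisfy $\alpha_{k+1}+\beta_k\le(1+\tau_k)\alpha_k+\tau_k'$ with $(\tau_k),(\tau_k')\in\ell^1$. Then $(\alpha_k)$ converges and $(\beta_k)\in\ell^1$.

Given finitely many pairs $(w_i,z_i)$ with convex weights $\pi_i$ and means $\bar w,\bar z$, define their covariance by
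$$[w,z]=\sum_i\pi_i\langle w_i-\bar w,z_i-\bar z\rangle=\frac12\sum_{i,j}\pi_i\pi_j\langle w_i-w_j,z_i-z_j\rangle .$$
It is nonnegative when the pairs lie in a monotone graph. If a pair $(w',z')$ is added with weight $t$ and the old weights are multiplied by $1-t$, the covariance becomes
$$(1-t)[w,z]+t(1-t)\langle w'-\bar w,z'-\bar z\rangle.\tag{6}$$

The next lemma combines the transportation formula of [10] with a known bound for enlargements of Lipschitz operators (see [11]).

**Lemma 2.2.** Let $B$ be monotone and $\mu$-Lipschitz, and let $b_i=Bx_i$. Then $\|\bar b-B\bar x\|^2\le4\mu[b,x]$.

*Proof.* For every $z$,
$$\langle\bar b-Bz,\bar x-z\rangle=\sum_i\pi_i\langle b_i-Bz,x_i-z\rangle-[b,x]\ge-[b,x].$$
Take $z=\bar x+w/(2\mu)$ with $w=\bar b-B\bar x$. The left side is then at most $-\|w\|^2/(4\mu)$. ∎

## 3 Main algorithm and convergence analysis

**Assumption 3.1.**

(i) $A$ is maximally monotone, and (1) has a solution.

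(ii) $B$ is monotone. With respect to $S$, $B$ is $\mu$-Lipschitz and $C$ is $\beta^{-1}$-cocoercive, where $\mu,\beta>0$.

(iii) The kernels $M_k:\mathcal H\to\mathcal H$ are such that $\gamma_kM_k-S$ is $L_k$-Lipschitz with respect to $S$.

(iv) $\underline\gamma:=\inf_k\gamma_k>0$, and (5) holds.

**Algorithm 3.1** (Nonlinear SFRBS algorithm with momentum [1]). Given $x_{-1},x_0,u_0\in\mathcal H$, for $k\ge0$ compute
$$\begin{aligned}x_{k+1}&=(M_k+A)^{-1}\big(M_kx_k-2Bx_k+Bx_{k-1}-Cx_k+\gamma_k^{-1}u_k\big),\\u_{k+1}&=(\gamma_kM_k-S)x_{k+1}-(\gamma_kM_k-S)x_k.\end{aligned}$$

The iteration is well defined because $M_k$ is Lipschitz and strongly monotone [8]. We call $M_k=\gamma_k^{-1}S$ the *standard kernel*. With this kernel, $S=\mathrm{Id}$ and $u_0=0$, the algorithm is (4).

We make two normalizations in the proofs. First, we use the inner product induced by $S$ and multiply $A,B,C,M_k,u_k$ by $S^{-1}$. This reduces everything to $S=\mathrm{Id}$. Second, given any solution $x^*$, we translate it to the origin and transfer the constants $Bx^*$ and $Cx^*$ to $A$. Thus $0\in A0$ and $B0=C0=0$.

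Put
$$d_k=x_{k+1}-x_k,\qquad b_k=Bx_k,\qquad c_k=Cx_k,\qquad g_k=b_k-b_{k-1},\qquad h_k=\langle g_k,x_k\rangle.$$
There are $a_{k+1}\in Ax_{k+1}$ such that
$$d_k+u_{k+1}-u_k+\gamma_k(a_{k+1}+b_k+g_k+c_k)=0.\tag{7}$$
Moreover, $\|u_{k+1}\|\le L_k\|d_k\|$ and $\|g_{k+1}\|\le\mu\|d_k\|$.

### 3.1 General kernels

We use the Lyapunov function of [1] with a slightly larger last coefficient, together with a nonnegative dissipation term:
$$\begin{aligned}\Psi_k&=\|x_k\|^2+2\langle u_k,x_k\rangle-2\gamma_kh_k+\big(L_{k-1}+\gamma_k\mu+\tfrac\epsilon2\big)\|d_{k-1}\|^2,\\\mathcal D_k&=\|d_k\|^2+\|c_k\|^2+\langle a_{k+1}+b_{k+1},x_{k+1}\rangle.\end{aligned}$$

**Lemma 3.1.** Under Assumption 3.1 there are $\kappa,K>0$, depending only on $\mu,\beta,\epsilon,\underline\gamma$, such that for $k\ge1$,
$$\tfrac\epsilon2\big(\|x_k\|^2+\|d_{k-1}\|^2\big)\le\Psi_k\le2\big(\|x_k\|^2+\|d_{k-1}\|^2\big),\tag{8}$$
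$$\Psi_{k+1}+2\kappa\mathcal D_k\le\Psi_k-2\delta_kh_{k+1},\tag{9}$$
$$\Psi_{k+1}+\kappa\mathcal D_k\le(1+K\delta_k^2)\Psi_k.\tag{10}$$

*Proof.* We have $\|u_k-\gamma_kg_k\|\le(L_{k-1}+\gamma_k\mu)\|d_{k-1}\|$ and $L_{k-1}+\gamma_k\mu\le1-\epsilon$. Young's inequality gives (8).

Take the inner product of (7) with $2x_{k+1}$ and write $b_k=b_{k+1}-g_{k+1}$. This gives
$$\begin{aligned}&\|x_{k+1}\|^2+2\langle u_{k+1},x_{k+1}\rangle-2\gamma_kh_{k+1}+\|d_k\|^2+2\gamma_k\langle a_{k+1}+b_{k+1},x_{k+1}\rangle\\&\quad=\|x_k\|^2+2\langle u_k,x_k\rangle-2\gamma_kh_k+2\langle u_k-\gamma_kg_k,d_k\rangle-2\gamma_k\langle c_k,x_{k+1}\rangle.\end{aligned}$$
The last two terms satisfy
$$\begin{aligned}2\langle u_k-\gamma_kg_k,d_k\rangle&\le(L_{k-1}+\gamma_k\mu)\big(\|d_{k-1}\|^2+\|d_k\|^2\big),\\-2\gamma_k\langle c_k,x_{k+1}\rangle&\le\tfrac{\gamma_k\beta}2\|d_k\|^2-\tfrac{2\gamma_k}\beta\big\|c_k+\tfrac\beta2d_k\big\|^2,\end{aligned}$$
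the second by cocoercivity. Using (5), we obtain
$$\Psi_{k+1}+2\delta_kh_{k+1}+\tfrac\epsilon2\|d_k\|^2+\tfrac{2\gamma_k}\beta\big\|c_k+\tfrac\beta2d_k\big\|^2+2\gamma_k\langle a_{k+1}+b_{k+1},x_{k+1}\rangle\le\Psi_k,$$
which implies (9).

Since $\langle a_{k+1},x_{k+1}\rangle\ge0$, equation (7) also gives
$$\|x_{k+1}\|\le\|u_{k+1}\|+K(\|x_k\|+\|d_{k-1}\|).$$
Here $\|u_{k+1}\|\le(1-\epsilon)(\|x_{k+1}\|+\|x_k\|)$, so $\|x_{k+1}\|^2\le K\Psi_k$. Therefore $2|\delta_kh_{k+1}|\le\kappa\|d_k\|^2+K\delta_k^2\Psi_k$, and (10) follows. ∎

**Remark 3.1.** The term $-2\delta_kh_{k+1}$ in (9) is the one missing from [1, Lemma 3.1]. The last step of that proof replaces the coefficient $\gamma_k$ of $h_{k+1}$ by $\gamma_{k+1}$.

**Lemma 3.2.** Under Assumption 3.1, suppose that $d_k\to0$ and that $(\Psi_k)$ converges for every choice of the solution $x^*$. Then $(x_k)$ converges weakly to a solution.

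*Proof.* By (8), $(x_k)$ is bounded. Hence $\Psi_k-\|x_k-x^*\|^2\to0$, and $\|x_k-x^*\|$ converges. By (7), the vectors $a_{k+1}+b_{k+1}+c_{k+1}\in(A+B+C)x_{k+1}$ tend strongly to zero. Apply Lemma 2.1(i) and (ii). ∎

**Theorem 3.1.** Under Assumption 3.1, the iterates of Algorithm 3.1 converge weakly to a solution of (1) in each of the following cases.

(i) $\sum_k\delta_k^2<\infty$.

(ii) $A=\partial f$ for a proper lower semicontinuous convex function $f$, and $\limsup|\delta_k|<\delta^*$. Here $\delta^*>0$ depends only on $\mu,\beta,\epsilon,\underline\gamma$.

*Proof.* Part (i) follows from (10), Lemma 2.1(iii) and Lemma 3.2.

For (ii), our normalization allows us to assume $\min f=f(0)=0$. Then
$$0\le f(x_k)\le\langle a_k,x_k\rangle,\qquad\langle a_k,d_k\rangle\le f(x_{k+1})-f(x_k)\le\langle a_{k+1},d_k\rangle.$$
It follows that
$$|\langle a_{k+1},d_k\rangle|\le\langle a_{k+1},x_{k+1}\rangle+\langle a_k,x_k\rangle+\|a_{k+1}-a_k\|\|d_k\|.$$
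By (7), $\|a_{k+1}+b_k+c_k\|\le K(\|d_k\|+\|d_{k-1}\|)$. Consequently $\|a_{k+1}-a_k\|\le K(\|d_k\|+\|d_{k-1}\|+\|d_{k-2}\|)$. Substitute these estimates into
$$h_{k+1}=\langle b_{k+1},x_{k+1}\rangle-\langle b_k,x_k\rangle+\langle a_{k+1}+c_k,d_k\rangle-\langle a_{k+1}+b_k+c_k,d_k\rangle.$$
For $k\ge3$ we obtain
$$|h_{k+1}|\le K_0(\mathcal D_k+\mathcal D_{k-1}+\mathcal D_{k-2}),$$
where $K_0$ depends only on the stated parameters. With $\delta^*=\kappa/(6K_0)$, summing (9) shows that $(\mathcal D_k)$ is summable. Then $(h_k)$ is absolutely summable, so $(\Psi_k)$ converges. Apply Lemma 3.2. ∎

#### 3.1.1 Linear convergence

**Theorem 3.2.** Let Assumption 3.1 hold and let $A+B$ be strongly monotone. If $n^{-1}\sum_{k<n}\delta_k^2\to0$, then $(x_k)$ converges $R$-linearly to the solution.

*Proof.* By strong monotonicity and (8), $\kappa\mathcal D_k\ge t\Psi_{k+1}$ for some $t>0$. Hence (10) gives
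$$\Psi_{n+1}\le\Psi_1(1+t)^{-n}\exp\Big(K\sum_{k=1}^n\delta_k^2\Big).$$
The last factor is $e^{o(n)}$, and (8) completes the proof. ∎

### 3.2 The standard kernel

To go beyond $(\delta_k)\in\ell^2$, we sum the error term in (9) by parts. This requires control of the second differences $g_{k+1}-g_k$, although $B$ is only Lipschitz. We obtain it by comparing the iterates with their exponential averages and using Lemma 2.2.

The filtered monotonicity inequalities below are of Zames–Falb type [12]. Averaged comparison points also appear in [13]. An estimate on successive increments of the constant-step reflected gradient method is given in [14].

**Lemma 3.3.** Let Assumption 3.1 hold with the standard kernel, and let $\gamma_k\to\gamma$. There are $k_0$, $\kappa'>0$ and numbers $W_k\ge0$ such that, for $k,n\ge k_0$,
$$W_{k+1}+\kappa'\|g_{k+1}-g_k\|^2\le(1+K\delta_k^2)W_k,\tag{11}$$
$$\sum_{k=k_0}^nW_k\le K\Big(1+\sum_{k=1}^n\|d_k\|^2\Big).\tag{12}$$

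*Proof.* Within this proof, redefine $x_k=a_k=b_k=c_k=0$ for all $k\le0$, and redefine $d_k$ and $g_k$ accordingly. The relations $a_k\in Ax_k$, $b_k=Bx_k$ and $c_k=Cx_k$ then hold for all $k\in\mathbb Z$. Put
$$v_k=-(a_{k+1}+b_k+g_k+c_k).$$
By (7), $d_k=\gamma_kv_k$ for $k\ge2$.

*Step 1: filtered operator inequalities.* Let $\theta\in(0,\frac12]$, to be chosen later, and let $\rho=1-\theta$. For a sequence $(w_k)$ that vanishes for all sufficiently negative $k$, put
$$\bar w_k=\theta\sum_{j\ge1}\rho^{j-1}w_{k-j},\qquad\tilde w_k=w_k-\bar w_k.$$
These operations are linear and commute with shifts, and
$$\bar w_{k+1}=w_k-\rho\tilde w_k,\qquad\tilde w_{k+1}=\rho\tilde w_k+w_{k+1}-w_k.\tag{13}$$
Write $X_k=\tilde x_k$, $D_k=X_{k+1}-X_k$ and $G_k=\tilde g_k=\tilde b_k-\tilde b_{k-1}$.

Let $[\cdot,\cdot]_k$ denote covariance with the weights that define $\bar w_k$. Grouping the zero terms makes this a finite convex combination. Define the nonnegative numbers
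$$R_k^a=\frac{[a,x]_{k+1}}{\theta\rho},\qquad R_k^b=\frac{[b,x]_{k+1}}{\theta\rho},\qquad R_k^c=\frac{[c,x-\beta^{-1}c]_{k+1}}{\theta\rho}.$$
By (6),
$$\begin{gathered}R_k^a-\rho R_{k-1}^a=\langle\tilde a_k,X_k\rangle,\qquad R_k^b-\rho R_{k-1}^b=\langle\tilde b_k,X_k\rangle,\\R_k^c-\rho R_{k-1}^c=\langle\tilde c_k,X_k\rangle-\beta^{-1}\|\tilde c_k\|^2.\end{gathered}\tag{14}$$

Next consider the convex combinations
$$\rho x_{k+1}+\theta\bar x_{k+1}=x_k+\rho D_k,\qquad\rho b_{k+1}+\theta\bar b_{k+1}=b_k+\rho G_{k+1}.$$
By (6), their covariance is $\theta\rho\sigma_k$, where
$$\sigma_k=\langle\tilde b_{k+1},X_{k+1}\rangle+\theta R_k^b=R_{k+1}^b-(1-2\theta)R_k^b.$$
In particular $\sigma_k\ge0$. Lemma 2.2 gives $\|b_k+\rho G_{k+1}-B(x_k+\rho D_k)\|\le2\sqrt{\mu\theta\rho\sigma_k}$. Since $b_k=Bx_k$, it follows that
$$\|G_{k+1}\|\le\mu\|D_k\|+\sqrt{8\mu\theta\sigma_k}.\tag{15}$$

By (14), we also have
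$$\begin{aligned}\langle\tilde b_{k+1},X_{k+1}\rangle&=\tfrac14\sigma_k+\tfrac34\big(R_{k+1}^b-(1-\tfrac{2\theta}3)R_k^b\big),\\\langle\tilde c_k,X_{k+1}\rangle&\ge R_k^c-\rho R_{k-1}^c-\tfrac\beta4\|D_k\|^2.\end{aligned}$$
With $R_k=R_k^a+\frac34R_k^b+R_{k-1}^c$, this yields
$$\langle\tilde a_{k+1}+\tilde b_{k+1}+\tilde c_k,X_{k+1}\rangle\ge R_{k+1}-\big(1-\tfrac\theta2\big)R_k+\tfrac14\sigma_k-\tfrac\beta4\|D_k\|^2.\tag{16}$$

*Step 2: the filtered iteration.* Put $Y_k=\sum_{j\ge0}\rho^jv_{k-1-j}$ and $H_k=Y_{k+1}-Y_k$. By (13), $H_k=\tilde v_k$, so
$$H_k-G_{k+1}+G_k+\tilde a_{k+1}+\tilde b_{k+1}+\tilde c_k=0.\tag{17}$$
For $k\ge2$, let $E_k=Y_k-X_k/\gamma_k$. From $X_{k+1}=\rho X_k+\gamma_kv_k$ and $Y_{k+1}=\rho Y_k+v_k$ we get
$$\frac{X_{k+1}}{\gamma_k}=Y_{k+1}-\rho E_k,\qquad\frac{D_k}{\gamma_k}=H_k+\theta E_k,\qquad E_{k+1}=\frac{\rho\gamma_kE_k+\delta_kY_{k+1}}{\gamma_{k+1}}.\tag{18}$$
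Set
$$V_k=\|Y_k\|^2-2\langle G_k,Y_k\rangle+2R_k/\gamma_{k-1}.$$
Take the inner product of (17) with $2X_{k+1}/\gamma_k$, and use (16) and (18). For large $k$ we have $(1-\theta/2)/\gamma_k\le1/\gamma_{k-1}$, and therefore
$$\begin{aligned}V_{k+1}+\|H_k\|^2+\frac{\sigma_k}{2\gamma_k}\le{}&V_k+2\|G_k\|\|H_k\|+\frac{\gamma_k\beta}2\|H_k+\theta E_k\|^2\\&+2\|E_k\|\big(\|H_k\|+\|G_k\|+\|G_{k+1}\|\big).\end{aligned}\tag{19}$$

*Step 3: choice of $\theta$.* Put $\lambda=\gamma\mu$ and $\Gamma_k=\|G_k\|/\lambda$. Since (5) gives $2\lambda+\gamma\beta/2<1$, there is $s>0$ with
$$(\lambda+4s)(1+s)\le1-\lambda-\gamma\beta/2-2s.$$
Apply Young's inequality to (15) and (19), using (18). There is a constant $K_1$, *independent of $\theta$*, such that for large $k$,
$$\Gamma_{k+1}^2\le(1+s)\|H_k\|^2+K_1\big(\|E_k\|^2+\theta\sigma_k\big),$$
$$V_{k+1}+\big(1-\lambda-\tfrac{\gamma\beta}2-2s\big)\|H_k\|^2+\frac{\sigma_k}{4\gamma}\le V_k+(\lambda+s)\Gamma_k^2+s\Gamma_{k+1}^2+K_1\|E_k\|^2.$$
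Now fix $\theta\le1/(4\gamma K_1)$. Multiply the first inequality by $\lambda+4s\le1$ and add it to the second:
$$V_{k+1}+(\lambda+3s)\Gamma_{k+1}^2\le V_k+(\lambda+s)\Gamma_k^2+2K_1\|E_k\|^2.$$
For large $k$, (18) also gives $\|E_{k+1}\|^2\le\rho\|E_k\|^2+K\delta_k^2\|Y_{k+1}\|^2$. Define
$$W_k=V_k+(\lambda+2s)\Gamma_k^2+\frac{2K_1}\theta\|E_k\|^2.$$
Then $W_k\ge(1-\lambda)\|Y_k\|^2$, and the last two inequalities imply
$$W_{k+1}+s(\Gamma_k^2+\Gamma_{k+1}^2)\le W_k+K\delta_k^2W_{k+1}.$$
As $\delta_k\to0$, we have $W_{k+1}\le2W_k$ for large $k$. Finally, $g_{k+1}-g_k=G_{k+1}-\rho G_k$ by (13). This proves (11).

*Step 4: summation.* Each of $X_k,Y_k,\tilde b_k,\tilde c_k$ is the convolution of $(\rho^j)_{j\ge0}$ with a sequence that vanishes for $k\le0$ and is $O(\|d_{k-1}\|)$ for $k\ge3$. The sum of its squared norms up to index $n$ is therefore bounded by the right side of (12). The same holds for $E_k$ and $G_k$, and by (17) for $\tilde a_k$. Summing (14) gives this bound for $\sum_{k\le n}R_k$ as well. Hence (12) holds. ∎

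**Theorem 3.3.** Let Assumption 3.1 hold with the standard kernel. Let $1\le q\le p\le\infty$ satisfy $1/p+1/q\ge1/2$. If $(\gamma_k-\gamma)\in\ell^p$ for some $\gamma>0$ and $(\delta_k)\in\ell^q$, then the iterates of Algorithm 3.1 converge weakly to a solution of (1).

*Proof.* The case $q\le2$ is Theorem 3.1(i). Otherwise $2<q\le4$, and we may increase $p$ to $2q/(q-2)<\infty$. In particular $\gamma_k\to\gamma$, so Lemma 3.3 applies. Put
$$\eta_k=\gamma_k-\gamma,\qquad m_k=g_{k+1}-g_k,\qquad r=\frac2p=1-\frac2q,\qquad\Sigma_n=\sum_{k=k_0}^nW_k.$$
Concavity of $t\mapsto t^r$ and (11) give
$$\kappa'W_k^{r-1}\|m_k\|^2\le\frac{W_k^r-W_{k+1}^r}r+K\delta_k^2W_k^r.$$
If $W_k=0$, then $W_{k+1}=0$ and $m_k=0$, and we read the left side as zero. Summation and Hölder's inequality yield
$$\sum_{k=k_0}^nW_k^{r-1}\|m_k\|^2\le K\big(1+\|\delta\|_{\ell^q}^2\big)\Sigma_n^r.$$
For $k_1\ge k_0$, put $\omega(k_1)=(\sum_{k\ge k_1}|\eta_k|^p)^{1/p}$. The Cauchy–Schwarz and Hölder inequalities give
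$$\sum_{k=k_1}^n|\eta_k|\|m_k\|\le K\Big(\sum_{k=k_1}^n\eta_k^2W_k^{1-r}\Big)^{1/2}\Sigma_n^{r/2}\le K\omega(k_1)\Sigma_n^{1/2},\tag{20}$$
with $K$ independent of $k_1$ and $n$.

Let $\Phi_k=\Psi_k+2\eta_kh_k$. Since $\delta_k=\eta_{k+1}-\eta_k$, inequality (9) implies
$$\Phi_{k+1}+2\kappa\|d_k\|^2\le\Phi_k+2\eta_k(h_{k+1}-h_k).$$
Here $h_{k+1}-h_k=\langle m_k,x_k\rangle+\langle g_{k+1},d_k\rangle$. Because $\eta_k\to0$, for large $k$ we have $\Phi_k\ge\frac\epsilon4\|x_k\|^2$ and
$$\Phi_{k+1}+\kappa\|d_k\|^2\le\Phi_k+2|\eta_k|\|m_k\|\|x_k\|.\tag{21}$$

Take $k_1$ large and set
$$Q_n=\max_{k_1\le k\le n+1}\|x_k\|^2+\sum_{k=k_1}^n\|d_k\|^2.$$
Summing (21) and using (20) and (12), we obtain
$$Q_n\le K\Phi_{k_1}+K\omega(k_1)\Big(Q_n+1+\sum_{1\le k<k_1}\|d_k\|^2\Big),$$
again with $K$ independent of $k_1$ and $n$. Choose $k_1$ with $K\omega(k_1)\le\frac12$. Then $(Q_n)$ is bounded, so $(x_k)$ is bounded and $\sum\|d_k\|^2<\infty$.

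By (12) and (20), the last term of (21) is summable. Hence $(\Phi_k)$ converges, and so does $(\Psi_k)$. The solution $x^*$ was arbitrary, so Lemma 3.2 applies. ∎

## 4 Divergent examples

Throughout this section $S=\mathrm{Id}$, $C=0$, $x_{-1}=x_0$ and $u_0=0$. Complex spaces are regarded as real Hilbert spaces. Except in Example 4.1, $B$ has a norm $\mu_0$ that can be taken arbitrarily small. Thus the operators are admissible for any prescribed $\mu,\beta>0$.

Multiplying the operators and kernels by $\gamma$ and dividing the steps by $\gamma$ leaves the iterates unchanged. We may therefore normalize a reference step $\gamma$ to $1$.

We also use a *direct sum argument*. Suppose that uniformly bounded skew linear operators $A_m,B_m$ on spaces $\mathcal H_m$ are run with the same steps and the same scalar kernels. Suppose further that the norms of the linear maps $x_0\mapsto x_n$ are unbounded over $m$ and $n$. Then $\bigoplus A_m$ and $\bigoplus B_m$ are bounded skew operators, and zero solves their problem. By the Banach–Steinhaus theorem, this single problem has an unbounded orbit.

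### 4.1 Rotations of the plane

**Example 4.1.** On $\mathbb C$, take $A=0$, $Bx=ix$ and the standard kernel. Let $\gamma_{2j}=2/5$ and $\gamma_{2j+1}=1/20$. Then (5) holds with $\mu=\beta=1$ and $\epsilon=0.35$, and
$$x_{k+1}=(1-2i\gamma_k)x_k+i\gamma_kx_{k-1}.$$
The two-step matrix has trace $0.92-0.45i$ and determinant $-0.02$. If both eigenvalues lay in the closed unit disc, then $|\mathrm{tr}|\le1+|\det|$. But $|\mathrm{tr}|^2=1.0489>1.02^2$, so one eigenvalue has modulus greater than one. The initial state $(1,1)$ is mapped to $(0.96-0.45i,\,1-0.4i)$, so it is not an eigenvector. Its orbit is therefore unbounded.

For the next lemma, let $\mathcal H=\mathbb C$, $B=i\mu_0$, $A=\phi-i\mu_0$ and $\gamma_kM_k=(1+l_k)\mathrm{Id}$. Assume that $l_k\in[-\frac1{10},\frac1{10}]$, $0<\gamma_k\le\bar\gamma$ and $0<\mu_0\bar\gamma\le\frac1{10}$. Define $P_{-1}=0$ and
$$(1+l_k-i\mu_0\gamma_k)P_k=\gamma_k+(l_{k-1}-i\mu_0\gamma_k)P_{k-1}.\tag{22}$$

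**Lemma 4.1.** For small $t>0$, $\phi\in\{it,\ it+t^2\}$ and $x_0\ne0$,
$$\log\Big|\frac{x_n}{x_0}\Big|\ge t\sum_{k<n}\operatorname{Im}P_k-Knt^2,\tag{23}$$
with $K$ independent of $t$ and $n$. If $l_k\equiv0$, then
$$\sum_{k<n}\operatorname{Im}P_k\ge\frac{\mu_0}5\sum_{k<n-1}\delta_k^2.\tag{24}$$

*Proof.* Equation (7) reads
$$(1+l_k-i\mu_0\gamma_k)d_k=-\gamma_k\phi x_{k+1}+(l_{k-1}-i\mu_0\gamma_k)d_{k-1}.$$
Its solution is $x_{k+1}=x_k/(1+\phi\hat P_k)$, where $\hat P_{-1}=0$ and
$$(1+l_k-i\mu_0\gamma_k)\hat P_k=\gamma_k+(l_{k-1}-i\mu_0\gamma_k)\hat P_{k-1}(1+\phi\hat P_k).$$
The two coefficients in (22) have moduli at least $0.9$ and at most $0.2$, respectively. For small $t$, induction shows that $\hat P_k$ is well defined and $|\hat P_k|\le2\bar\gamma$. Moreover,
$$|\hat P_k-P_k|\le\tfrac29|\hat P_{k-1}-P_{k-1}|+Kt.$$
Thus $\hat P_k=P_k+O(t)$ uniformly in $k$, and expanding $\log|1+\phi\hat P_k|$ gives (23).

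If $l_k\equiv0$, put $\Delta_k=P_k-P_{k-1}$. Then (22) becomes $P_k=\gamma_k(1+i\mu_0\Delta_k)$. Multiply by $\overline{P_k}/\gamma_k$ and take imaginary parts:
$$\operatorname{Im}P_k=\frac{\mu_0}2\big(|P_k|^2-|P_{k-1}|^2+|\Delta_k|^2\big).$$
Also $|\delta_{k-1}|\le1.1|\Delta_k|+0.1|\Delta_{k-1}|$. Summation gives (24). ∎

**Theorem 4.1.** Let $(\gamma_k)$ be any bounded positive sequence, and use the standard kernel. Put $\Lambda_n=\sum_{k<n}\delta_k^2$.

(i) If $\limsup\Lambda_n/n>0$, there are a strongly monotone linear operator $A$ and a skew operator $B$ on $\mathbb R^2$ for which every nonzero $x_0$ has an unbounded orbit.

(ii) If $\limsup\Lambda_n/\sqrt n=\infty$, there are bounded skew operators $A,B$ on $\ell^2$ with an unbounded orbit.

*Proof.* For (i), use (23) and (24) with $\phi=it+t^2$ and a sufficiently small fixed $t$. For (ii), choose $n_m\to\infty$ with $\Lambda_{n_m-1}/\sqrt{n_m}\to\infty$ and take $\phi_m=i/\sqrt{n_m}$. On the $m$th plane the amplification at time $n_m$ tends to infinity, so the direct sum argument applies. ∎

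Part (i) covers every nonconstant periodic sequence. It also covers almost every realization of bounded, nondegenerate, independent and identically distributed steps. Together with Theorem 3.2, it proves the third result of the introduction.

**Theorem 4.2.** Let $\gamma>0$, $0<\tau<1$, $0<s<\frac12$ and $0<l\le\frac1{10}$. Set
$$\gamma_k=\gamma\big(1+\tau(-1)^k(k+1)^{-s}\big),\qquad\gamma_kM_k=\big(1-(-1)^kl\big)\mathrm{Id}.$$
There are bounded skew operators $A,B$ on $\ell^2$ for which Algorithm 3.1 has an unbounded orbit.

*Proof.* Normalize $\gamma=1$ and take $\mu_0\le1/20$. First freeze the amplitude, so that the steps are $1+(-1)^ky$ with $y\in[0,1]$. Then the recurrence in (22) has the periodic solution $P(y)+(-1)^kQ(y)$, where
$$Q(y)=\frac{y+2l}{1-2i\mu_0(1+2ly)},\qquad P(y)=1+2i\mu_0yQ(y).$$
Both functions are Lipschitz on $[0,1]$, and $\operatorname{Im}P(y)\ge2\mu_0ly$.

Now let $y_k=\tau(k+1)^{-s}$. The sequence $P(y_k)+(-1)^kQ(y_k)$ satisfies (22) up to errors $O(|y_k-y_{k-1}|)$, which are summable. Since (22) is a uniform contraction, this sequence differs from $P_k$ by an absolutely summable sequence. The partial sums of $(-1)^kQ(y_k)$ are bounded, because $(Q(y_k))$ has bounded variation. Hence
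$$\sum_{k<n}\operatorname{Im}P_k\ge2\mu_0l\tau\,n^{1-s}-K.$$
With $\phi=i/\sqrt n$, the right side of (23) tends to infinity. Apply the direct sum argument. ∎

Given $q>2$, choose $1/q<s<1/2$. Then both $(\gamma_k-\gamma)$ and $(\delta_k)$ lie in $\ell^q$. Condition (5) holds for small $\tau$ and $l$ whenever $2\gamma\mu+\gamma\beta/2<1$. So the exponent in Theorem 3.1(i) is optimal, even for kernels arbitrarily close to the standard one.

### 4.2 Two rotations in resonance

For the standard kernel, Theorem 4.1(ii) does not reach the boundary $1/p+1/q=1/2$ when $q<p$. To reach it, we couple two rotations whose frequencies differ by the frequency of the step sizes. This is a discrete form of combination resonance in parametrically excited systems [15].

Fix $0<\mu_0\le1/20$ and $s>0$. For a large integer $N$, put
$$\omega=2\pi/N,\qquad\tau=N^{-s},\qquad\alpha=\mu_0\tau,\qquad\nu_1=-\alpha^2\omega,\qquad\nu_2=\omega+\nu_1.$$
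On $\mathbb C^2$, define the skew operators
$$B(\xi,\zeta)=i\mu_0(\zeta,\xi),\qquad F(\xi,\zeta)=-i(\nu_1\xi,\nu_2\zeta),\qquad A=F-B.$$

**Lemma 4.2.** Let $T\ge3N$ be a multiple of $N$. Suppose that $0<\gamma_k\le2$ for all $k$, and that
$$\gamma_k=1+2\tau\sin\omega k\qquad(N\le k\le T).$$
If $N$ is large enough, depending only on $\mu_0$ and $s$, then (4) has an orbit with
$$\|x_0\|\le2e^{12\pi},\qquad\|x_T\|\ge\tfrac14\exp\big(\alpha^4\omega(T/N-2)\big).$$

*Proof.* All symbols $O$ and $o$ refer to $N\to\infty$ and are uniform in $k$, $j$ and $T$. With $e_k=d_k-d_{k-1}$, the iteration is
$$d_k=\gamma_kv_k,\qquad v_k=-Fx_{k+1}+Be_k.\tag{25}$$

*Step 1: the initial point.* We have $\|F\|\le\omega$ and $\gamma_k\mu_0\le0.1$. If $\|d_{k-1}\|\le3\omega\|x_k\|$, then (25) gives
$$(0.9-0.3\omega)\|d_k\|\le2.3\,\omega\|x_{k+1}\|.$$
Since $d_{-1}=0$, induction yields $\|d_k\|\le3\omega\|x_{k+1}\|$, and hence $\|x_k\|\le(1+3\omega)\|x_{k+1}\|$, for all $k$.

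The linear map $x_0\mapsto x_{2N}$ is therefore invertible. Choose $x_0$ so that $x_{2N}=(1,2\alpha^3)$. Then $\|x_k\|\le2e^{12\pi}$ for $k\le2N$.

*Step 2: the size of $e_k$.* Write $x_k=(\xi_k,\alpha^3z_k)$, $y_k=|\xi_k|+|z_k|$ and $e_k=(e_k',e_k'')$. Equation (25) becomes
$$\xi_{k+1}-\xi_k=i\gamma_k(\nu_1\xi_{k+1}+\mu_0e_k''),\qquad z_{k+1}-z_k=i\gamma_k(\nu_2z_{k+1}+\mu_0\alpha^{-3}e_k').\tag{26}$$
We also have $e_k=\delta_{k-1}v_k+\gamma_{k-1}(v_k-v_{k-1})$. Substituting (25) gives
$$e_k=f_k+(\delta_{k-1}-\gamma_{k-1}\gamma_kF)Be_k+\gamma_{k-1}B(e_k-e_{k-1}),\tag{27}$$
where $f_k=(\gamma_{k-1}\gamma_kF-\delta_{k-1})Fx_{k+1}$. For $N<k\le T$ we have $\delta_{k-1}=2\tau\omega\cos\omega k+O(\tau\omega^2)$, and therefore
$$f_k=\alpha^3\omega^2\Big[\big(-2i\mu_0^{-1}\cos(\omega k)\,\xi_{k+1},\ -z_{k+1}\big)+o(y_{k+1})\Big].\tag{28}$$

Put $t_{k+1}=\|e_k\|/(\alpha^3\omega^2)$. For these $k$, equations (26)–(28) give a constant $K_2$ with
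$$t_{k+1}\le K_2y_{k+1}+\tfrac14t_k,\qquad|y_{k+1}-y_k|\le K\omega y_{k+1}+K\omega^2t_{k+1}.$$
If $t_k\le2K_2y_k$, these inequalities imply $y_k\le2y_{k+1}$, and then $t_{k+1}\le2K_2y_{k+1}$. Thus the bound $t_k\le2K_2y_k$ propagates forward.

This bound holds at $k=2N$. Otherwise it would fail for all $N<k\le2N$, and the first inequality would give $t_{k+1}\le t_k/2$ for $N<k<2N$. By Step 1,
$$t_{2N}=O(2^{-N}\alpha^{-3}\omega^{-2})=o(1),$$
contradicting $t_{2N}>2K_2y_{2N}=6K_2$.

Consequently, for $2N-1\le k<T$,
$$\begin{gathered}e_k=O(\alpha^3\omega^2y_{k+1}),\qquad\xi_{k+1}-\xi_k=O(\alpha^2\omega y_{k+1}),\\z_{k+1}-z_k=i\gamma_k\nu_2z_{k+1}+O(\omega^2y_{k+1}).\end{gathered}\tag{29}$$

*Step 3: one period.* Let $j$ be a multiple of $N$ with $2N\le j<T$. By (29), for $j\le k\le j+N$,
$$y_k=O(y_j),\qquad\xi_k=\xi_j+o(y_j),\qquad z_k=e^{i\omega k}z_j+o(y_j).$$
For $j\le k<j+N$, (28) then gives $f_k-f_{k-1}=o(\alpha^3\omega^2y_j)$. Hence (27) implies
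$$\|e_k-f_k\|\le\tfrac14\|e_{k-1}-f_{k-1}\|+o(\alpha^3\omega^2y_j).$$
Since $e_{j-1}-f_{j-1}=O(\alpha^3\omega^2y_j)$, we obtain
$$e_k=\alpha^3\omega^2\Big[\big(-2i\mu_0^{-1}\cos(\omega k)\,\xi_j,\ -e^{i\omega k}z_j\big)+\mathrm{err}_k\Big].\tag{30}$$
Here and below, $\mathrm{err}_k$ denotes terms whose norms sum to $o(Ny_j)$ over $j\le k<j+N$.

Introduce
$$w_k=\xi_k-i\mu_0\alpha^3(z_k-z_{k-1})=\xi_k+O(\alpha^3\omega y_k).$$
By (26), $w_{k+1}-w_k=i\gamma_k\nu_1\xi_{k+1}+i\mu_0(\gamma_k-1)e_k''$. Insert (30) here and in the second equation of (26):
$$\begin{aligned}(1-i\gamma_k\nu_1)w_{k+1}&=w_k+\alpha^4\omega^2\big[(1-e^{2i\omega k})z_j+\mathrm{err}_k\big],\\(1-i\gamma_k\nu_2)z_{k+1}&=z_k+\omega^2\big[2\cos(\omega k)\,w_j+\mathrm{err}_k\big].\end{aligned}\tag{31}$$

Let $\Pi_k(\nu)=\prod_{k'=k}^{j+N-1}(1-i\gamma_{k'}\nu)^{-1}$. Then $\Pi_k(\nu_1)=1+o(1)$ and $\Pi_k(\nu_2)=e^{-i\omega k}+o(1)$. Over a full period, $\sum\gamma_k=N$ exactly and $\sum\gamma_k^2=N(1+o(1))$. Therefore
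$$\Pi_j(\nu)=e^{i\nu N}\Big(1-\tfrac12N\nu^2(1+o(1))\Big)\qquad(\nu=\nu_1,\nu_2).$$
Moreover, $e^{i\nu_2N}=e^{i\nu_1N}=1+o(1)$. Variation of constants in (31) now yields
$$\begin{aligned}e^{-i\nu_1N}w_{j+N}&=w_j+\pi\alpha^4\omega\big(2z_j-w_j+o(y_j)\big),\\e^{-i\nu_1N}z_{j+N}&=z_j+\pi\omega\big(2w_j-z_j+o(y_j)\big).\end{aligned}\tag{32}$$

*Step 4: an invariant cone.* The inequality $|z_j-2w_j|\le|w_j|$ holds at $j=2N$, because $z_{2N}=2$ and $w_{2N}=1+o(1)$. Whenever it holds, $y_j\le5|w_j|$. Writing $2z_j-w_j=3w_j+2(z_j-2w_j)$ in (32), we get
$$|w_{j+N}|\ge\big(1+(\pi-o(1))\alpha^4\omega\big)|w_j|\ge(1+2\alpha^4\omega)|w_j|.$$
Equation (32) also gives
$$|z_{j+N}-2w_{j+N}|\le\big(1-\pi\omega+o(\omega)\big)|w_j|\le|w_{j+N}|.$$
The cone is thus preserved up to time $T$. Finally, $|w_{2N}|\ge\frac12$ and $|\xi_T|\ge\frac12|w_T|$, which proves the lemma. ∎

**Theorem 4.3.** Let $1\le q\le p\le\infty$ satisfy $1/p+1/q<1/2$, and let $\gamma>0$. There are step sizes with
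$$\|(\gamma_k-\gamma)\|_{\ell^p}+\|(\delta_k)\|_{\ell^q}$$
arbitrarily small, and bounded skew operators $A,B$ on $\ell^2$, for which (4) has an unbounded orbit.

*Proof.* Normalize $\gamma=1$. The hypothesis implies $p>4$ and $q>2$. Choose $s>0$ and $r$ with
$$4s+2<r<\min\{ps,\ q(s+1)\}.$$
For $q\ge4$, every large $s$ permits this choice. For $q<4$, it requires
$$\frac2{p-4}<s<\frac{q-2}{4-q},$$
and this interval is nonempty precisely because $1/p+1/q<1/2$.

Take a large integer $N_1$ and set $N_{m+1}=N_m\lceil N_m^{r-1}\rceil$. Let $\gamma_k=1$ for $k\le N_1$, and let
$$\gamma_k=1+2N_m^{-s}\sin(2\pi k/N_m)\qquad(N_m\le k\le N_{m+1}).$$
The definitions agree at the endpoints, where $\gamma_k=1$. For finite exponents,
$$\sum_k|\gamma_k-1|^p\le K\sum_mN_m^{r-ps},\qquad\sum_k|\delta_k|^q\le K\sum_mN_m^{r-q(s+1)}.$$
Since $N_{m+1}\ge N_m^2$, both sums tend to zero as $N_1\to\infty$. So do the corresponding suprema, which covers infinite exponents.

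Apply Lemma 4.2 with $N=N_m$ and $T=N_{m+1}$. On the $m$th copy of $\mathbb C^2$, the logarithm of the amplification at time $N_{m+1}$ is at least
$$2\pi\mu_0^4N_m^{r-4s-2}-K,$$
which tends to infinity. The direct sum argument completes the proof. ∎

The perturbation can be made small enough for (5) to hold whenever $2\gamma\mu+\gamma\beta/2<1$. Theorems 3.3 and 4.3 therefore prove the second result of the introduction, including the boundary case.

**Remark 4.1.** Consider $\gamma_k=\gamma(1+\tau(-1)^k(k+1)^{-s})$ with $s,\tau>0$, under (5). This sequence has bounded variation only for $s>1$. With general kernels, convergence is guaranteed for $s>1/2$ and can fail for $s<1/2$. With the standard kernel, it is guaranteed for $s>1/4$ and can fail for $s<1/4$, by Theorem 4.1(ii).

## 5 Conclusions

With a fixed reflection coefficient, the nonlinear SFRBS algorithm needs a regularity condition on its step sizes as well as a bound on their size. The sharp exponents are $q\le2$ for general kernels and $1/p+1/q\ge1/2$ for the standard kernel. On strongly monotone problems, the criterion $n^{-1}\sum_{k<n}\delta_k^2\to0$ is necessary and sufficient for each individual sequence.

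For merely monotone problems, our results are sharp for the stated classes of sequences, but they do not classify every individual sequence. The examples that establish the exponents are infinite-dimensional. We do not know whether the same exponents are optimal in a fixed finite dimension.
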